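\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\def\ee{\mathrm{e}}

\begin{document}
\begin{center}
{\Large \bf Counting stable job allocations in a many-to-one\\
job market with general increasing functions}\\[8mm]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a many-to-one job market with $n$ workers, strictly
increasing valuations and no ties, in which each worker-firm pair has
at most $N$ feasible integer salaries. We ask how many different job
allocations can be pairwise stable in one such market. As
$N\to\infty$, we determine the maximum up to a factor $(1+o(1))^n$,
uniformly in $n$. When $n$ is much larger than $\log N$, the maximum
is $\bigl((1+o(1))(\log_4N)/\ee\bigr)^n$, although there can be $N^n$
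stable outcomes. In particular, $4^{n-o(n)}$ salary levels are
necessary, and $4^{n-1}$ are sufficient, for all $n!$ assignments of
$n$ workers to $n$ firms to be stable in a market without ties.
\end{abstract}
\begin{center}
\textbf{Keywords:} Stable matching, many-to-one matching, indivisible
money, increasing valuations, enumeration
\end{center}

\section{Introduction}
In a two-sided job market, an outcome says who works for whom and at
what salary. It is stable if all jobs are acceptable to both parties
and no worker and firm can both gain by making a new agreement. The
first part of the outcome is called the job allocation. This paper is
about how far stability narrows down the job allocation.

The two basic models are the marriage model of Gale and Shapley
\cite{GS}, which has no money, and the assignment game of Shapley and
Shubik \cite{SS}, in which utility is freely transferable. Crawford and
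Knoer \cite{CK} and Kelso and Crawford \cite{KC} studied job markets
with discrete salaries. Ali and Farooq \cite{AF} considered linear
valuations of indivisible money. Ali and Ali \cite{AA} allow firms with
quotas and arbitrary strictly increasing valuations, with integer
salaries between given bounds. We work in their model.

In the assignment game a stable allocation maximizes total surplus, so
it is generically unique. For the marriage model, Knuth \cite{Kn} asked
for the largest possible number of stable matchings. Irving and Leather
\cite{IL} and Thurber \cite{Th} gave markets with about $2.28^n$ of
them. Karlin, Oveis Gharan and Weber \cite{KOW} proved the first upper
bound of the form $C^n$. The constant was reduced by Palmer and
P\'alv\"olgyi \cite{PP}, and then to $2.999$ by Kawarabayashi, Wada and
Yoneda \cite{KWY}; see also the later preprint \cite{OS}. These results
concern a single salary level. With $N$ levels, $n$ independent
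worker-firm pairs already have $N^n$ stable outcomes. So counting
outcomes cannot give a general bound below $N^n$ on the number of
allocations. We know of no earlier work on the largest number of stable
job allocations as a function of $N$.

Let $A(n,N)$ be this number for markets without ties, with $n$ workers
and at most $N\geq4$ salary levels for each pair. Put $m=\log_4N$. We
prove that $A(n,N)=n!$ for $n\leq m+1$, and that for $n\geq m$
\[
\ln A(n,N)=n\ln\frac{m}{\ee}-m\,\omega\Bigl(\frac nm\Bigr)
+O\bigl(nm^{-1/6}\bigr),
\]
where $\omega$ has period $1$ and
$\omega(x)=x\ln4-(1+x)\ln(1+x)$ on $[0,1]$. Thus the number of
allocations per worker grows only logarithmically in the number of
salary levels. It also follows that, asymptotically, a salary must have
$2n$ binary digits before all $n!$ assignments can be stable together.

Several tools are taken from earlier work. Replacing a firm by its
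seats, and the opposition of interests between the two sides, are
classical \cite{Kn,RS}. Our ordering of contracts plays the part of the
rotation poset of \cite{IL,KOW}. Revealing a random set of agents to
confine the choices of the others is the method of \cite{PP}, and the
sets $\sigma(e)$ in Lemma \ref{local} correspond to the supports of
cones in \cite{KWY}. Describing a large set by a small, nearly connected
sample is in the manner of the container arguments of Kleitman and
Winston \cite{KW} and Sapozhenko \cite{Sa}. The main new step is Lemma
\ref{step}. It shows that an arbitrary market can be split into
independent submarkets at nearly the same cost as in our recursive
example, and this gives the sharp constant.

Sections 2 and 3 set out the model and the counting problem. Section 4
translates the problem into one about edges ordered in time. Section 5
constructs markets with many stable allocations. Section 6 proves the
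matching upper bound and states the theorems.

\section{The Mathematical Model}
Let $W$ be a set of $n$ workers, $F$ a finite set of firms, and
$E=W\times F$. Workers and firms are both called \textit{agents}. A
worker takes at most one job, and firm $j$ hires at most $\mu(j)\geq1$
workers. Each $(i,j)\in E$ has integer salary bounds
$a_{ij}\leq b_{ij}$. An integer $z$ between these bounds is a
\textit{feasible salary}, and $(i,j,z)$ is then a \textit{contract}.
The market has \textit{at most $N$ salary levels} if
$b_{ij}-a_{ij}+1\leq N$ for all $(i,j)\in E$.

The contract $(i,j,z)$ is worth $f_{ij}(z)$ to the worker and
$f_{ji}(-z)$ to the firm, where $f_{ij},f_{ji}:\ZZ\to\RR$ are strictly
increasing. The market is \textit{without ties} if each agent gives
distinct nonzero values to its contracts. This holds for generic
valuations.

\section{Outcomes and Stable Job Allocations}
A \textit{job allocation} $X$ consists of disjoint sets
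$S_j\subseteq W$ with $|S_j|\leq\mu(j)$, one for each $j\in F$. An
\textit{outcome} is a job allocation together with feasible salaries
$p=(p_{ij})$. Put $q_i=f_{ij}(p_{ij})$ if $i\in S_j$, and $q_i=0$ if $i$
has no job. Put $r_j=\min\{f_{ji}(-p_{ij})\mid i\in S_j\}$ if
$|S_j|=\mu(j)$, and $r_j=0$ otherwise. As in \cite{AA}, the outcome is
\textit{pairwise stable} if
\begin{description}
\item[(ps1)] $f_{ij}(p_{ij})\geq0$ and $f_{ji}(-p_{ij})\geq0$ whenever
$i\in S_j$;
\item[(ps2)] no contract $(i,j,z)$ has both $f_{ij}(z)>q_i$ and
$f_{ji}(-z)>r_j$.
\end{description}
We call $X$ a \textit{stable job allocation} if it is part of some
pairwise stable outcome.

One could require (ps2) only for $i\notin S_j$. This gives the same
stable job allocations. Indeed, raise the salary of each $i\in S_j$ to
the largest feasible $z$ with $f_{ji}(-z)\geq r_j$. Then $r$ is
unchanged, $q$ does not decrease, and (ps2) holds for matched pairs too.

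We write $A(n,N)$ for the largest number of stable job allocations in a
market without ties, with $n$ workers and at most $N$ salary levels.
The number of firms and their quotas are unrestricted.

\section{The Chronological Order of Contracts}
A \textit{schedule} $H$ of \textit{size} $k$ is a bipartite multigraph
on $k$ workers and $k$ firms in which each edge $e$ has an integer
\textit{time} $\tau(e)$, and edges with a common end have different
times. Its \textit{multiplicity} is the largest number of edges joining
one pair. Its \textit{degree} is the largest number of distinct
neighbours of an agent. It has \textit{duration} $T$ if all times lie
among $T$ consecutive integers. In that case its multiplicity is at
most $T$.

Let $M$ be a perfect matching of $H$, viewed as a set of edges, and let
$M(v)$ be its edge at $v$. An edge $e$ with ends $v,w$ is \textit{past}
if it is earlier than both $M(v)$ and $M(w)$, and \textit{future} if it
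is later than both. We call $M$ a \textit{cut} if every edge outside $M$
is past or future. For a cut, the status of an edge can thus be read at
either of its ends.

The \textit{allocation} of $M$ is the set of pairs that it joins. Let
$\alpha(H)$ be the number of distinct allocations of cuts of $H$. So
$\alpha(H)\leq k!$, and the schedule of size $0$ has $\alpha=1$.

\begin{lemma}\label{schedule}
$A(n,N)$ is the maximum of $\alpha(H)$ over schedules of size $n$ and
multiplicity at most $N$. It is attained by a market with $n$ firms of
quota $1$ and salaries $1,\dots,N$, using only allocations that match
every agent.
\end{lemma}

\begin{proof}
Take a market without ties and replace each firm $j$ by seats numbered
$1,\dots,\mu(j)$. For each contract $(i,j,z)$ that has positive value to
both parties, join $i$ by one edge to each seat of $j$. A seat ranks
its edges by the valuation of its firm. A worker ranks edges by his or
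her valuation, and among copies of one contract prefers the seat with
the smaller number. Every edge is preferred to being unmatched. A
matching of this multigraph is stable if no edge is preferred to it by
both of its ends.

Given a pairwise stable outcome, put the workers of each firm in seats
$1,2,\dots$ in decreasing order of their value to the firm. Suppose a
copy of $(i,j,z)$ is preferred by both ends. Then $f_{ij}(z)\geq q_i$
and $f_{ji}(-z)>r_j$. By (ps2), $f_{ij}(z)=q_i$, so $(i,j,z)$ is the
contract held by $i$. The copy therefore leads to a seat with a smaller
number, and that seat prefers its occupant, a contradiction. So the
matching is stable. Its worker-seat pairs determine the job allocation.

Let $M,M'$ be stable matchings. By stability, each edge of
$M\triangle M'$ has an end that is covered by both matchings and regards
this edge as the worse of the two. An agent does this for at most one
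edge. A path has more edges than interior vertices, so all components
of $M\triangle M'$ are cycles, and on a cycle each edge is the worse one
at exactly one end. Hence all stable matchings cover the same agents.
Moreover, for $e\in M'\setminus M$, the worker of $e$ prefers $M$ to $e$
exactly when the seat of $e$ prefers $e$ to $M$.

Let $H$ consist of the covered agents and the edges that occur in
stable matchings. Let $\tau(e)$ be the number of stable matchings that
give the worker of $e$ a better edge than $e$. This is also the number
that give the seat of $e$ a worse edge than $e$. So $\tau$ strictly
increases as the edges of a worker get worse, and as the edges of a
seat get better. Thus $H$ is a schedule, and every stable matching is a
cut. Adding isolated edges brings the size up to $n$ without changing
$\alpha(H)$.

Conversely, let $H$ have size $n$, multiplicity at most $N$ and times in
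$\{1,\dots,T\}$. Give each firm quota $1$. If $e_1,\dots,e_s$ are the
edges between $i$ and $j$, latest first, put
\[
f_{ij}(z)=T+1-\tau(e_z),\qquad f_{ji}(-z)=\tau(e_z)\qquad(1\leq z\leq s).
\]
Extend these to strictly increasing functions, without ties, so that
the salaries $s<z\leq N$ have negative value to the firm. A cut gives
an outcome satisfying (ps1). An edge that its worker prefers is past,
and so is worse for its firm. Hence (ps2) holds too.
\end{proof}

\section{Existence of Markets with Many Stable Allocations}
Put $c=\ln4$. Let $\omega$ be the function of period $1$ with
\[
\omega(x)=cx-(1+x)\ln(1+x)\qquad(0\leq x\leq1).
\]
On $[0,1]$ it is concave and vanishes at both ends, so $\omega\geq0$.
For real $k\geq0$ and $m>0$ define
\begin{equation}\label{Phi}
\Phi(k,m)=k\ln\frac m\ee-m\,\omega\Bigl(\frac km\Bigr).
\end{equation}
Call a schedule of size $s$ \textit{complete} if $\alpha=s!$.

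\begin{lemma}\label{lower}
For each $s\geq1$ there is a complete schedule of size $s$ and duration
$4^{s-1}$. For integers $n\geq m\geq1$ we have
$\ln A(n,4^m)\geq\Phi(n,m)$.
\end{lemma}

\begin{proof}
For $s=1$ take one edge. Let $s\geq2$, $u=\lceil s/2\rceil$ and
$v=\lfloor s/2\rfloor$, and fix a set $W_1$ of $u$ workers. For each set
$Y$ of $u$ firms, let $H_Y$ be the disjoint union of a complete schedule
on $W_1\cup Y$ and a complete schedule on the other agents. By
induction, $H_Y$ can be given duration $4^{u-1}$.

Choose $y$ of the sets $Y$ and place their schedules one after another
in time. A cut of $H_Y$ is a cut of the whole, since the earlier
schedules are past and the later ones are future. Different sets $Y$
give different allocations. We obtain
\begin{equation}\label{concat}
\mbox{duration } y\,4^{u-1}\qquad\mbox{and}\qquad\alpha\geq y\,u!\,v!.
\end{equation}
Taking $y=\binom su\leq2^{s-1}\leq4^v$ proves the first claim.

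Write $n=tm+\rho$ with integers $t\geq1$ and $0\leq\rho<m$, and put
$s=m+\rho$. There is a schedule of size $s$ and duration $4^m$ with
$\alpha\geq4^{-\rho}s!$. For $\rho=0$ take a complete one. Otherwise use
\eqref{concat} with $y=\min\{\binom su,4^{m-u+1}\}\geq4^{-\rho}\binom su$.
The disjoint union of this schedule and $t-1$ complete schedules of
size $m$ has $\alpha\geq(m!)^{t-1}4^{-\rho}s!$. Since
$k!\geq(k/\ee)^k$,
\[
\ln A(n,4^m)\geq n\ln\frac m\ee+s\ln\frac sm-c\rho=\Phi(n,m).\qedhere
\]
\end{proof}

\section{The Main Results}
We now show that the construction of Section 5 is asymptotically best
possible. Lemma \ref{local} reduces the problem to schedules of small
degree whose duration is not much more than $N$. Lemma \ref{step} gives
a recursion for such schedules, and Lemma \ref{solve} solves it.

Throughout the lemmas, $N$ is larger than a suitable absolute constant,
and
\begin{gather*}
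L=\ln N,\qquad \Delta=\lceil L^2\rceil,\qquad
B=\lceil\exp(L^{2/3})\rceil,\qquad \beta=\ln B,\\
D=\lceil\beta\ln\beta\rceil,\qquad \lambda=L^{5/6}.
\end{gather*}
In particular we may assume that $D\geq4\beta$,
$\lambda\geq3\ee^{20}D$ and $\beta\geq1+\ln\lambda$. All implied
constants are absolute.

We use two elementary facts. First, for real $0<x\leq U$, a set of $U$
elements has at most $(\ee U/x)^x$ subsets of size at most $x$. Second,
suppose we are given $y$ subsets of a finite set, each of size at least
$d$. Select each element independently with probability $\theta$, and
then add one element from each subset that was missed. The result meets
all the subsets, and the expected number of added elements is at most
$y\ee^{-\theta d}$. We call this \textit{sampling at rate $\theta$}.

\begin{lemma}\label{local}
Let $H$ have size $k$ and multiplicity at most $N$. There is a schedule
$H^*$ of size $k$, degree at most $2\Delta$ and duration $2\Delta^2N$
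such that
\[
\alpha(H)\leq\exp\bigl(O(kL^{-1}\ln L)\bigr)\,\alpha(H^*).
\]
\end{lemma}

\begin{proof}
We may assume that $H$ has a cut. Let $\prec$ be the partial order on
the edges of $H$ generated by the relations $e\prec e'$ for edges with
a common end and $\tau(e)<\tau(e')$. Chains and comparability always
refer to this order.

Fix a cut $M$. If $e$ is not past and $e\prec e'$, then $e'$ is future.
In particular, distinct edges of $M$ are incomparable. Let $\sigma(e)$
be the set of edges of $M$ that are equal or comparable to $e$. If $e$
is not past, then $\sigma(e)=\{e''\in M\mid e''\preceq e\}$, and this set
covers both ends of $e$. If in addition $e\preceq e'$, then
$\sigma(e)\subseteq\sigma(e')$. The same statements hold with time
reversed.

Call a set $H'$ of edges \textit{$d$-narrow for $M$} if $M\subseteq H'$
and $|\sigma(e)|\leq d$ for all $e\in H'$. Consider a chain in such a
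set. Its edges that are not past have all their ends among at most $d$
workers and $d$ firms, namely those covered by $\sigma$ of the last
edge. The same bound holds for its edges that are not future. So the
chain has at most $2d^2N$ edges. The edges at one agent form a chain,
so $H'$ also has degree at most $2d$.

Let $d\geq\Delta$ and let $H'$ be $2d$-narrow for $M$. At each worker,
take the earliest future edge and the latest past edge of $H'$ with
$|\sigma(e)|>d$, when they exist. This gives at most $2k$ sets
$\sigma(e)$. Sampling at rate $(\ln d)/d$ shows that they are all met by
some $Y\subseteq M$ with
\[
|Y|\leq x_d:=k(2+\ln d)/d.
\]
Delete from $H'$ every edge outside $Y$ that is comparable to an edge of
$Y$. No edge of $M$ is deleted. Every edge with $|\sigma(e)|>d$ is
deleted, because $\sigma(e)$ contains one of the chosen sets. So the
result is $d$-narrow for $M$. It depends only on $H'$ and $Y$. Since $H'$
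has at most $4dkN$ edges, there are at most $(4\ee d^2N)^{x_d}$
possibilities for $Y$.

The set of all edges is $2^t\Delta$-narrow for every cut once
$2^t\Delta\geq k$. Start there and halve repeatedly. Each cut ends in a
set that is $\Delta$-narrow for it. The logarithm of the number of sets
reached is at most
\[
\sum_{d=\Delta,2\Delta,4\Delta,\dots}x_d\ln(4\ee d^2N)=O(kL^{-1}\ln L).
\]
A cut of $H$ remains a cut when edges outside it are deleted. Let $H^*$
be a set reached for which $\alpha$ is largest. Give each of its edges a
new time, the largest number of edges in a chain of $H^*$ ending there.
This preserves the order at each agent, hence the cuts, and gives
duration $2\Delta^2N$.
\end{proof}

For $h\geq0$ and $k\geq1$, let $Z_h(k)$ be the logarithm of the maximum
of $\alpha(H)$ over schedules of size $k$, degree at most $2\Delta$ and
duration $B^h$. Then $0\leq Z_h(k)\leq\ln k!$. Also $Z_0(k)=0$, because
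edges with the same time are disjoint. Put
\[
\Lambda=3(8\Delta+1)(2\Delta+1)^4,\qquad
\delta=\frac{22\ln(\Lambda\beta)}{\beta}=O(L^{-2/3}\ln L).
\]

\begin{lemma}\label{step}
For $h,k\geq1$ there are integers $s,k_0\geq0$ and
$k_1,\dots,k_s\geq\beta$ with $k_0+k_1+\dots+k_s=k$ such that
\[
Z_h(k)\leq\delta k+k_0\ln\frac\lambda\ee
+\sum_{t=1}^s\bigl(\beta+Z_{h-1}(k_t)\bigr).
\]
\end{lemma}

\begin{proof}
Let $H$ attain $Z_h(k)$. Divide its time range into $B$ consecutive
\textit{periods} of length $B^{h-1}$. A \textit{run} is the set of all
edges joining one pair in one period, provided it is nonempty. The
first and last edges of a run are \textit{landmarks}. These notions
depend only on $H$. We now fix a cut $M$ and describe it economically.

\medskip
\noindent\textit{Links.} The \textit{period of an agent} $v$ is the
period containing $M(v)$. In that period $v$ has at most $4\Delta$
landmarks. The \textit{position} of $v$ is a number in
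$\{1,\dots,8\Delta+1\}$ that says which of them equals $M(v)$, or in
which of the gaps they determine $M(v)$ lies. The period and position of
$v$ tell us, for every landmark at $v$, whether it is past, future or in
$M$.

A run is \textit{open} if its first edge is not future and its last
edge is not past. Two agents are \textit{linked} if an open run joins
them. If $v$ is an end of an open run, then the time of $M(v)$ lies
between the first and last times of that run. We therefore have:
\begin{description}
\item[\rm(a)] linked agents have the same period;
\item[\rm(b)] partners in $M$ are linked;
\item[\rm(c)] the period and position of $v$ determine the agents linked
to $v$.
\end{description}

\noindent\textit{Clusters.} An agent is \textit{heavy} if it is linked
to at least $D$ agents. Sampling at rate $1/\beta$ gives a set $P$ of at
most $4k/\beta$ agents such that every heavy agent is linked to a member
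of $P$. Discard the members of $P$ that are linked to no heavy agent.
Let $K$ be the set of agents linked to a member of $P$. Then $K$ contains
every heavy agent.

Join two members of $P$ if their distance in the graph of links is at
most $4$, and call the resulting components \textit{clusters}. For a
cluster $Q$, let $K_Q$ be the set of agents linked to a member of $Q$,
and let $K_Q^+$ be the set of agents at link distance at most $2$ from
$Q$. The sets $K_Q^+$ are pairwise disjoint, so $K\cap K_Q^+=K_Q$. Each
$K_Q^+$ contains all agents linked to some heavy agent, so
$|K_Q^+|\geq D$. By (a), all its members have one period, the period of
$Q$.

An edge of $M$ is \textit{exceptional} if it has an end outside $K$. Let
$\ell$ be the number of exceptional edges. At most $2\ell$ agents lie
outside $K$. By (b), every other edge of $M$ has both ends in the same
set $K_Q$. Let $k_Q$ be the number of these edges in $K_Q$, and let $V_Q$
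be the set of their ends. Let $H_Q$ be the schedule on $V_Q$ formed by
all edges between its members in the period of $Q$. It has size $k_Q$,
degree at most $2\Delta$ and duration $B^{h-1}$, and $M$ restricts to a
cut of it.

Call $Q$ \textit{small} if $k_Q<\beta$, and \textit{large} otherwise. For
small $Q$, the set $K_Q^+\setminus V_Q$ has at least
$D-2\beta\geq2\beta$ members, and all are ends of exceptional edges.
Hence
\begin{equation}\label{small}
\mbox{there are at most $\ell/\beta$ small clusters.}
\end{equation}

\noindent\textit{Candidates.} For each $v\notin K$, list the agents
joined to $v$ by a past landmark, in decreasing order of the time of
their latest such landmark. Likewise list the agents joined to $v$ by a
future landmark, in increasing order of the time of their earliest such
landmark. From each list of length at least $D$ take the first $D$
entries. This gives at most $4\ell$ sets. Sampling at rate $1/\beta$
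gives a set $P'$ meeting all of them, for which the expectations of
$|P'|$ and $|P'\setminus K|$ are at most $6k/\beta$ and $6\ell/\beta$. By
Markov's inequality we can fix $P'$ with
\begin{equation}\label{second}
|P'|\leq18k/\beta,\qquad|P'\setminus K|\leq18\ell/\beta.
\end{equation}

The \textit{window} of $v\notin K$ consists of the edges at $v$ that are
later than every past landmark joining $v$ to $P'$, and earlier than
every future landmark joining $v$ to $P'$. It contains $M(v)$. It is
determined by the periods and positions of the members of $P'$. The
other ends of its edges are the \textit{candidates} of $v$.

We claim that $v$ has fewer than $3D$ candidates. Let an edge $e$ of the
window join $v$ to $w$. If the run of $e$ is open, then $w$ is linked to
$v$. There are fewer than $D$ such $w$, since $v$ is not heavy. If the
last edge of the run is past, then that landmark also lies in the
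window. So $w$ is in the first list of $v$ and strictly precedes every
member of $P'$ in it. There are fewer than $D$ such $w$. The remaining
case, in which the first edge of the run is future, is symmetric. This
proves the claim.

\medskip
\noindent\textit{Counting.} Choose a rooted spanning tree in each
cluster. The \textit{sketch} of $M$ consists of $P$, $P'$, the positions
of their members, and these trees. It does not include any periods. A
parent in a tree is within distance $4$ of its child in $H$, and we
regard a root as its own parent. So there are at most $(2\Delta+1)^4$
possible parents for each agent. A sketch is thus specified by giving at
most $22k/\beta$ of the $2k$ agents one of $\Lambda$ labels each. As $M$
varies, the number of sketches is at most
$(\Lambda\beta)^{22k/\beta}=\ee^{\delta k}$.

Given $H$ and a sketch, consider the following algorithm. Agents are
always taken in a fixed order, and the algorithm aborts if a step cannot
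be carried out.
\begin{description}
\item STEP[1]: For each tree, guess one of the $B$ periods and assign it
to all members of the tree. Use (c) and (a) to compute the sets $K_Q$,
their union $K$, and the periods of the members of $K$.
\item STEP[2]: Guess the period of each member of $P'\setminus K$.
Compute the candidates of every agent outside $K$.
\item STEP[3]: While some agent outside $K$ has no partner, take the
first such agent, guess a number in $\{1,\dots,3D\}$, and pair the agent
with its candidate of that number.
\item STEP[4]: Obtain $V_Q$ by removing the paired agents from $K_Q$.
Output the pairs and the schedules $H_Q$.
\end{description}
With the sketch of $M$ and the correct guesses, the output consists of
the exceptional pairs of $M$ and its schedules $H_Q$. Call the sketch
together with these guesses the \textit{record} of $M$. The cuts with a
given record have at most $\prod_Q\alpha(H_Q)$ distinct allocations.

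Now make the guesses independently and uniformly at random. If there
are $g$ clusters, the guesses in the record of $M$ are made with
probability $B^{-g-|P'\setminus K|}(3D)^{-\ell}$. Different records with
the same sketch are disjoint events, so their probabilities sum to at
most $1$. Summing over records, we obtain
\[
\alpha(H)\leq\ee^{\delta k}\max_M\Bigl\{B^{g+|P'\setminus K|}(3D)^{\ell}
\prod_Q\alpha(H_Q)\Bigr\}.
\]
Take $M$ attaining the maximum. For small $Q$ we have
$\alpha(H_Q)\leq k_Q!\leq\beta^{k_Q}$. By \eqref{small} and
\eqref{second},
\[
Z_h(k)\leq\delta k+\ell\,(19+\ln(3D))+\sum_{Q\ \mathrm{small}}k_Q\ln\beta
+\sum_{Q\ \mathrm{large}}\bigl(\beta+Z_{h-1}(k_Q)\bigr).
\]
Both $19+\ln(3D)$ and $\ln\beta$ are at most $\ln(\lambda/\ee)$. The lemma
follows with $k_0=\ell+\sum_{Q\ \mathrm{small}}k_Q$.
\end{proof}

To solve this recursion we need three properties of the function
\eqref{Phi}.

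\begin{lemma}\label{prop}
Let $k,k'\geq0$ and $0<m\leq m'$.
\begin{description}
\item[(i)] $\Phi(k,m)+\Phi(k',m)\leq\Phi(k+k',m)$.
\item[(ii)] $\Phi(k,m')-\Phi(k,m)\leq ck\ln(m'/m)$. If $k\geq m'$, then
also $\Phi(k,m')-\Phi(k,m)\geq c(m'-m)$.
\item[(iii)] $\Phi(k,m)\geq k\ln(m/(4\ee))$. If $0<k\leq m$, then also
$\Phi(k,m)\geq k\ln(k/\ee)$.
\end{description}
\end{lemma}

\begin{proof}
(i) We need $\omega(x+y)\leq\omega(x)+\omega(y)$, and may assume
$x,y\in[0,1]$. If $x+y\leq1$, this follows from concavity and
$\omega(0)=0$. Otherwise apply the same argument to the function
$z\mapsto\omega(1-z)$ at the points $1-x$ and $1-y$.

(ii) The function $\Phi$ is continuous in $m$. Where $k/m=t+x$ with $t$
an integer and $0<x<1$, differentiation gives
\[
\frac{\partial\Phi}{\partial m}=ct-(t-1)\ln(1+x).
\]
This is always at most $ck/m$, and it is at least $c$ when $t\geq1$. Now
integrate.

(iii) The first bound follows from $\omega(x)\leq cx$ for $x\geq0$. With
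$x=k/m$, the second says that $(1+x)\ln(1+x)-x\ln x\geq cx$ on $(0,1]$.
The left side is concave, tends to $0$ at $0$ and equals $c$ at $1$.
\end{proof}

\begin{lemma}\label{solve}
Put $m_h=4\lambda+h\beta/c$ and $\eta=2\beta/\lambda$. For all integers
$h\geq0$ and $k\geq\beta$,
\[
\beta+Z_h(k)\leq\Phi(k,m_h)+(\eta+h\delta)k.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{prop}(iii),
\begin{equation}\label{cheap}
x\ln(\lambda/\ee)\leq\Phi(x,m_h)\qquad\mbox{for all }x\geq0,\ h\geq0.
\end{equation}
We use induction on $h$. The case $h=0$ follows from $Z_0(k)=0$ and
$\beta\leq k\leq k\ln(\lambda/\ee)$. Let $h\geq1$.

Suppose first that $k\leq m_h$. We claim that
\begin{equation}\label{stirling}
\beta+\ln k!\leq k\ln\frac{\max\{k,\lambda\}}{\ee}+\eta k.
\end{equation}
The left side is at most $k\ln(k/\ee)+\beta+1+\ln k$. For $k\geq\lambda$
we have $(\beta+1+\ln k)/k\leq(\beta+1+\ln\lambda)/\lambda\leq\eta$. For
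$\beta\leq k\leq\lambda$ we have $\beta+1+\ln k\leq2\beta$. The function
$\ln k+2\beta/k$ is convex in $\ln k$, so on this range it is at most
$\max\{\ln\beta+2,\ln\lambda+\eta\}=\ln\lambda+\eta$. This proves
\eqref{stirling}. The required bound follows from $Z_h(k)\leq\ln k!$,
\eqref{cheap} and Lemma \ref{prop}(iii).

Now suppose that $k>m_h$. Apply Lemma \ref{step}. Use \eqref{cheap} for
$k_0$, the induction hypothesis for $k_1,\dots,k_s$, and then Lemma
\ref{prop}(i). This gives
\[
Z_h(k)\leq\sum_{t=0}^s\Phi(k_t,m_{h-1})+(\eta+h\delta)k
\leq\Phi(k,m_{h-1})+(\eta+h\delta)k.
\]
Finally $\Phi(k,m_{h-1})+\beta\leq\Phi(k,m_h)$ by Lemma \ref{prop}(ii).
\end{proof}

We can now prove the main theorem. Recall that $A(n,N)$ refers to
markets without ties and with at most $N$ salary levels.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for all
$n\geq1$ and $N\geq4$, with $m=\log_4N$.
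\begin{description}
\item[(i)] $A(n,N)\leq n!$, with equality if $n\leq m+1$.
\item[(ii)] $\ln A(n,N)\leq\Phi(n,m)+Cnm^{-1/6}$.
\item[(iii)] If $n\geq m$, then $\ln A(n,N)\geq\Phi(n,m)-3n/m$.
\end{description}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{schedule} and \ref{lower}. For (iii),
apply Lemma \ref{lower} with $\lfloor m\rfloor$ in place of $m$. By Lemma
\ref{prop}(ii), the loss is at most
$cn\ln(m/\lfloor m\rfloor)\leq cn/\lfloor m\rfloor\leq3n/m$.

For (ii), first let $N\geq N_0$, where $N_0$ is large enough for the
lemmas of this section. Put
$h=\lceil\ln(2\Delta^2N)/\beta\rceil=O(L^{1/3})$. Then
\[
m\leq m_h=m+O(L^{5/6}),\qquad\eta+h\delta=O(L^{-1/6}).
\]
Lemmas \ref{schedule} and \ref{local} give
$\ln A(n,N)\leq Z_h(n)+O(nL^{-1}\ln L)$. We also have
$Z_h(n)\leq\Phi(n,m_h)+O(nL^{-1/6})$. For $n\geq\beta$ this is Lemma
\ref{solve}. For $n<\beta$ it follows from
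$\ln n!\leq n\ln(\lambda/\ee)$ and \eqref{cheap}. By Lemma
\ref{prop}(ii), $\Phi(n,m_h)\leq\Phi(n,m)+O(nL^{-1/6})$. Since $L=cm$,
this proves (ii) for $N\geq N_0$.

For $4\leq N<N_0$ we have $\ln A(n,N)\leq\ln A(n,N_0)=O(n)$ and
$\Phi(n,m)\geq-n\ln(4\ee)$. So it is enough to enlarge $C$.
\end{proof}

\begin{theorem}\label{cons}
For markets without ties, the following hold.
\begin{description}
\item[(i)] For each $N\geq4$ the limit below exists, and
\[
\lim_{n\to\infty}A(n,N)^{1/n}
=\bigl(1+O((\log N)^{-1/6})\bigr)\frac{\log_4N}{\ee}.
\]
\item[(ii)] Let $N^*(n)$ be the least number of salary levels with which
all $n!$ assignments of $n$ workers to $n$ firms of quota $1$ can be
stable in one market. Then
\[
4^{\,n-O(n^{5/6})}\leq N^*(n)\leq4^{\,n-1}.
\]
\item[(iii)] If $n\geq2$ and $2^n\leq N\leq4^n$, then
\[
\frac{A(n,N)}{n!}=\frac{N}{4^n}\exp\bigl(O(n^{5/6})\bigr).
\]
\end{description}
\end{theorem}

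\begin{proof}
(i) Disjoint unions of schedules give $A(n+n',N)\geq A(n,N)A(n',N)$. So
the limit exists by Fekete's lemma. Since $\omega$ is bounded,
$\Phi(n,m)/n\to\ln(m/\ee)$. Now use Theorem \ref{main}.

(ii) The upper bound comes from Lemmas \ref{schedule} and \ref{lower}.
For the lower bound let $n\geq2$, $N=\max\{4,N^*(n)\}$ and
$m=\log_4N\leq n$. Since $\omega\geq0$, Theorem \ref{main}(ii) gives
\[
n\ln(n/\ee)\leq\ln n!\leq n\ln(m/\ee)+Cnm^{-1/6}.
\]
Hence $n\leq m\exp(Cm^{-1/6})=m+O(m^{5/6})$, and so
$m\geq n-O(n^{5/6})$.

(iii) Here $m\leq n\leq2m$, so $\Phi(n,m)=n\ln(n/\ee)-c(n-m)$. The claim
follows from Theorem \ref{main} and Stirling's formula.
\end{proof}

\section{Open Problems}
\begin{itemize}
\item The markets of Section 5 use the freedom to choose arbitrary
increasing valuations. Our upper bound also applies to the linear
valuations of \cite{AF} when there are no ties. We do not know whether
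it is sharp for them.
\item Is $N^*(n)\geq4^{\,n-O(\log^2n)}$? The error term in Theorem
\ref{cons}(ii) comes from our choice of period length, and we do not
expect it to be optimal.
\item What is the corresponding maximum when workers may hold several
jobs?
\end{itemize}

\section{Concluding Remarks}
We have found the largest number of stable job allocations in a market
without ties, up to a factor per worker that tends to $1$ as the number
of salary levels grows. We end with three remarks on the scope of the
result.
\begin{enumerate}
\item Ties must be excluded. With one salary level and all contracts
worth $1$ to both parties, all $n!$ assignments are stable.
\item By Lemma \ref{schedule}, quotas, extra firms and salary bounds that
vary between pairs do not increase the maximum. After firms are replaced
by seats, that proof uses only strict rankings of edges. So Theorem
\ref{main} also holds for one-to-one matching with strict preferences
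over at most $N$ arbitrary contracts per pair.
\item The estimates are sharp as $N\to\infty$. They do not improve the
constants in \cite{KWY,OS} for the marriage model.
\end{enumerate}

\end{document}
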